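# ε-BEST-ARM IDENTIFICATION IN FACTORED MULTI-AGENT BANDITS: UNDER ETH, BEATING FACTOR TWO IS DOUBLY EXPONENTIAL IN THE WIDTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In factored Multi-Agent Multi-Armed Bandits (MAMABs) with $K$ actions per agent, a junction tree of width $w$ gives arbitrarily accurate approximations to the characteristic time of best-arm identification, at a cost singly exponential in $w$. We show that, under standard complexity assumptions, this fails once any $\varepsilon$-optimal action is an acceptable answer. We consider Gaussian semi-bandit feedback and means in $[0,1]$. Every fixed approximation factor above 2 is attainable in time polynomial in $K^w$, the model size and $1/\varepsilon$. Every fixed factor below 2 is NP-hard. Under the Exponential Time Hypothesis (ETH), it is not attainable in time $\exp(K^{(1-\zeta)w}\,\mathrm{polylog})$ for any $\zeta>0$. The lower bound uses pairwise factors, four reward levels and a constant $\varepsilon$. It holds on trees with growing $K$, and for every fixed $K$ with growing width. We also give an approximation scheme that is doubly exponential in $w$. It matches the lower bound for fixed $K$ on junction trees of polylogarithmic depth. Under randomized ETH, the same threshold governs the sample complexity of learners whose running time and additive sample overhead are bounded.

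## 1 INTRODUCTION

A factored MAMAB has $N$ agents with $K$ actions each. Its reward is a sum of local terms that are observed separately (Bargiacchi et al., 2018). The number of samples needed to identify the best joint action with high confidence is governed by a *characteristic time*, the value of an optimization problem over distributions on $K^N$ actions (Vannella et al., 2023).

Anonymous (2026) solves this problem on a junction tree (JT) of width $w$. The resulting conic program has size polynomial in $K^w$, the model size, and the number of distinct reward gaps. Rounding the means controls the last quantity, at a cost polynomial in the inverse of the smallest gap. That work concludes that the width and the number of gap values govern the computational cost of optimal exploration.

With $K^N$ actions, ties and near-ties are natural, and resolving them is wasteful. The standard remedy is to accept any action within $\varepsilon$ of the best. This makes the task statistically easier and removes the dependence on the smallest gap. It is therefore natural to ask whether the JT results extend to it.

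They extend up to a factor of two and, under standard assumptions, no further. The learner must now choose which acceptable answer to certify. The cheapest one is a center of the set of near-optimal actions in a weighted Hamming metric. The best action is within a factor two of it, by the triangle inequality. We prove that any fixed improvement on this factor costs a second exponential in the width.

**Contributions.** Let $S$ be the largest of the model size, $K^{w+1}$ and $1/\varepsilon$. Means lie in $[0,1]$, and $\gamma,\zeta\in(0,1)$ are fixed.

1. **A doubly exponential lower bound.** Approximating the characteristic time within $2-\gamma$ is NP-hard. Under ETH, it cannot be done in time $\exp(K^{(1-\zeta)w}\log^{O(1)}S)$. This holds for $w=1$ with growing $K$, and for each fixed $K$ with growing $w$. The number of gap values is only linear in the number of factors.
2. **Upper bounds on both sides of the threshold.** The factor $2+\gamma$ takes time $S^{O(1)}$. The factor $1+\gamma$ takes time $\exp(O(K^{3w+3}\log^4S))$. On JTs of polylogarithmic depth, which include our hard instances, it takes time $\exp(K^{w+1}\log^{O(1)}S)$.
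3. **The same threshold for learning.** Both upper bounds are attained by learners with a polynomial additive sample overhead. Under randomized ETH, a learner with ratio $2-\gamma$ needs doubly exponential time or a doubly exponential overhead.

## 2 RELATED WORK

**Factored multi-agent bandits.** Amin et al. (2011) find near-optimal joint actions in time singly exponential in the treewidth, with worst-case sample guarantees. Vannella et al. (2023) derive the characteristic time for exact identification. The closest work is Anonymous (2026), whose gap-augmented recursion and rounding we use for the factor $2+\gamma$. That paper assumes a unique correct answer and proves no computational lower bound for general algorithms.

**Identification with several correct answers.** Degenne and Koolen (2019) characterize the asymptotic sample complexity of such problems. Jourdan and Degenne (2022) show that recommending the action with the highest mean can be suboptimal in linear bandits. They describe it as the only computationally feasible rule for combinatorial answer sets. Our results give a precise form of that observation for factored bandits. Our learner follows the explore-then-verify pattern of Karnin (2016).

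**Width-based complexity.** Doubly exponential lower bounds in treewidth are known for exact problems (Marx and Mitsou, 2016), including some in NP (Foucaud et al., 2024). Ours holds for every approximation factor below the one attainable in polynomial time. Our approximation scheme uses geometric rounding on a shallow decomposition, as in Lampis (2014). The factor two has an analogue in the midpoint rule for interval min-max regret (Kasperski and Zieliński, 2006). Inapproximability for that objective is studied in arXiv:2612.24935.

**Decoding with small memory.** Our reduction runs an error-correcting decoder inside the JT. Passing confidences between decoding stages goes back to Forney (1966). Gupta and Zhang (2023) use confidences to decode streams, and Gupta et al. (2024) decode tensor codes recursively in small space. Those streaming decoders are randomized. We need a deterministic decoder on a tree with $o(\log n)$ bits per node, which we build from the summary of Misra and Gries (1982). The reduction does not use the PCP theorem.

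## 3 PROBLEM SETTING

**Factored reward model.** Joint actions form the set $\mathcal A=\{0,\dots,K-1\}^N$, with $K\ge2$. Each factor $e\in[\rho]$ depends on a subset of the agents, called its scope, and every agent lies in some scope. We write $a_e$ for the restriction of $a$ to the scope of $e$. Playing $a$ reveals independent samples from $\mathcal N(\theta_e(a_e),1)$, one for each factor. Let $d$ be the total number of entries $\theta_e(x)$, and put
$$\theta(a)=\sum_e\theta_e(a_e),\qquad \Delta(a)=\max_{a'}\theta(a')-\theta(a).$$

**Junction trees.** A JT is a rooted tree of sets of agents, called bags. Every scope lies in some bag, which is chosen as its host. The bags containing any given agent form a connected subtree. By copying bags, we may assume that each has at most two children. The width $w$ is the largest bag size minus one. The depth $h$ is the largest number of bags on a path from the root to a leaf. A JT is part of the input, and we measure inputs by
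$$S=\max\{N,\ \rho,\ \text{number of bags},\ K^{w+1},\ \lceil1/\varepsilon\rceil\}.$$
Here $\varepsilon\in(0,1]$ is the tolerance. Note that $d\le S^2$. Numerical inputs are rationals with $S^{O(1)}$ bits.

**ε-Best-Arm Identification.** A learner knows the scopes, the JT, $\varepsilon$ and $\delta$. It plays actions adaptively, stops at a time $\tau$, and returns $\hat a$.

**Definition 1.** A learner is $(\varepsilon,\delta)$-PAC if $\mathbb P_\theta(\tau<\infty,\ \Delta(\hat a)>\varepsilon)\le\delta$ for all $\theta\in\mathbb R^d$.

**Hypotheses.** We use ETH in the following form: satisfiability of 3-CNF formulas with at most $n$ variables and $n$ clauses cannot be decided in time $2^{o(n)}$. This follows from the usual form by sparsification (Impagliazzo et al., 2001). Randomized ETH is the same statement for bounded-error algorithms. Implicit constants may depend on fixed accuracy parameters, and on $K$ when $K$ is fixed.

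## 4 SAMPLE-COMPLEXITY BENCHMARK

For a distribution $\omega$ on $\mathcal A$, let $\omega_{e,x}$ be the probability that $a_e=x$. With $0^{-1}=\infty$, define
$$D_\omega(a,b)=\sum_{e:a_e\ne b_e}\big(\omega_{e,a_e}^{-1}+\omega_{e,b_e}^{-1}\big),\qquad m_\theta(a,b)=\varepsilon+\theta(b)-\theta(a).$$
All the margins $m_\theta(a,b)$ are positive exactly when $\Delta(b)<\varepsilon$. For such $b$, put
$$T_\theta(b,\omega)=\max_{a\neq b}\frac{D_\omega(a,b)}{m_\theta(a,b)^2},$$
and put $T_\theta(b,\omega)=\infty$ otherwise. The characteristic time is
$$T^\star_\theta=\min_{b,\omega}T_\theta(b,\omega).\tag{1}$$

This is the multiple-answer characteristic time of Degenne and Koolen (2019), written for the present model. The corresponding sample complexity is $2T^\star_\theta\log(1/\delta)$ as $\delta\to0$. Our proofs use only the definition (1). For $\varepsilon=0$ and a unique best action, the answer $b$ is forced, and one recovers the program of Anonymous (2026).

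**Definition 2.** A *$c$-plan* is a triple $(b,\omega,\overline T)$ with $T_\theta(b,\omega)\le\overline T\le cT^\star_\theta$, where $\omega$ is listed explicitly and is supported on $S^{O(1)}$ actions. A *$c$-planner* returns a $c$-plan for every input with means in $[0,1]$.

## 5 COMPLEXITY OF THE CHARACTERISTIC TIME

**Upper bounds.** Fixing the answer to be a best action costs at most a factor two.

**Proposition 3 (Greedy answer).** *If $\Delta(a^\star)=0$, then $T_\theta(a^\star,\omega)\le2T_\theta(b,\omega)$ for all $b$ and $\omega$.*

Once the answer is fixed, (1) is a convex problem. To do better, we search over answers and allocations together, keeping a rounded summary of all competitors in each subtree.

**Theorem 4 (Planners).** *Fix $\gamma\in(0,1)$.*

1. *There is a $(2+\gamma)$-planner with running time $S^{O(1)}$.*
2. *There is a $(1+\gamma)$-planner with running time $\exp(O(K^{w+1}h^2\log^2S))$, and one with running time $\exp(O(K^{3w+3}\log^4S))$.*

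Both statements are proved in App. B.

**Lower bound.** Call an input *simple* if every scope has at most two agents, all means lie in $\{0,\frac13,\frac23,1\}$, and $\varepsilon=\frac16$. A simple input has at most $3\rho+1$ distinct gaps. We consider two regimes:

- **(T)** The interaction graph is a tree, $w=1$, and $K$ is unrestricted.
- **(F)** $K\ge2$ is any fixed constant, and $w$ is unrestricted.

**Theorem 5 (Beating factor two).** *Fix $\gamma,\zeta\in(0,1)$ and $C>0$. In either regime, it is NP-hard to compute a number in $[T^\star_\theta,(2-\gamma)T^\star_\theta]$ on simple inputs, even when time polynomial in $S$ is allowed. Under ETH, no algorithm does so in time*
$$\exp\big(K^{(1-\zeta)w}\log^CS\big).$$
*Both statements hold for JTs of depth $\log^{O(1)}S$.*

In regime (F), Thm. 4 handles JTs of this depth in time $\exp(K^w\log^{O(1)}S)$. The exponent $K^w$ is thus optimal there, up to a factor $K^{o(w)}$.

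Thm. 5 follows from a gap reduction.

**Proposition 6 (Gap reduction).** *Fix a regime and a rational $\xi\in(0,1/3]$. Let $\varphi$ be a 3-CNF formula with at most $n$ variables and $n$ clauses. In time $n^{O(1)}$ one can construct a number $T_0\ge1$ and a simple input with*
$$n\le S\le n^{O(1)},\qquad K^w\le n^{1+o(1)},\qquad h\le\log^{O(1)}n,$$
*such that $T^\star_\theta\le(1+4\xi)T_0$ if $\varphi$ is satisfiable, and $T^\star_\theta\ge2T_0$ otherwise.*

The proofs are in App. C. The idea is to make $T^\star_\theta$ nearly proportional to the Hamming radius of the set of optimal actions. Such an action spells a word. It may also complement all its output bits, provided the word decodes to an assignment that falsifies $\varphi$. A JT can check this condition by guessing one clause and decoding three bits.

If $\varphi$ is unsatisfiable, every word may be complemented, so every answer has an antipodal competitor. If $\varphi$ is satisfiable, the codeword of a satisfying assignment is far from all words that may be complemented. Nesting the construction brings its largest relative distance to any competitor down to nearly one half.

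## 6 CONSEQUENCES FOR LEARNING

As $\delta\to0$ on a fixed instance, any fixed computation becomes negligible. A computational statement about learners must therefore also control the lower-order term.

We say that a learner has *ratio $c$ and overhead $F=F(K,w,S)$* if it is $(\varepsilon,\delta)$-PAC and, for all $\theta\in[0,1]^d$ and $\delta\in(0,1/2)$,
$$\mathbb E_\theta[\tau]\le2cT^\star_\theta\log(1/\delta)+F,\qquad \mathbb E_\theta[\text{running time}]\le(F+S+\log(1/\delta))^{O(1)}.$$
Rewards are presented in binary, and the learner pays for the digits it reads.

**Theorem 7 (Threshold for learners).** *Fix $\gamma,\zeta\in(0,1)$ and $C>0$.*

1. *Some learner has ratio $2+\gamma$ and overhead $S^{O(1)}$.*
2. *Some learner has ratio $1+\gamma$ and overhead $\exp(O(K^{3w+3}\log^4S))$. The additive term in its sample complexity is only $S^{O(1)}$.*
3. *No learner has ratio $2-\gamma$ and overhead $S^{O(1)}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under randomized ETH, none has ratio $2-\gamma$ and overhead $\exp(K^{(1-\zeta)w}\log^CS)$. This holds in either regime, even if the sample and time bounds are required only on simple inputs.*

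The proof is in App. D. Part 3 places no restriction on the sampling, stopping or recommendation rule.

**Ties are not the cause.** The lower bounds survive a perturbation that makes the best action unique and keeps the means on a lattice of spacing $S^{-O(1)}$ (App. D.3). On these same instances, the conic program of Anonymous (2026) for *exact* identification has polynomial size.

## 7 CONCLUSION

For $\varepsilon$-best-arm identification, a polynomial value of $K^w$ and few gap values yield efficient exploration up to a factor two. Under ETH, a fixed improvement requires time doubly exponential in the width, and such time suffices.

Two questions remain open. When both $K$ and $w$ are fixed, our scheme is quasi-polynomial and we prove no hardness. For deep JTs, our bounds leave the exponent between $K^{(1-o(1))w}$ and $K^{3w+3}$.

# APPENDIX

## A AUXILIARY LEMMAS

Throughout, $\xi\le1/3$ is a small constant and $\eta=\xi/(4S^3)$. Whenever we round means, we take $1/\xi$ to be an integer.

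**Lemma 8 (Scale and stability).**

*(a) Every $\theta\in\mathbb R^d$ has $T^\star_\theta\le2S^4$. If $\theta\in[0,1]^d$, then $T^\star_\theta\ge S^{-2}$.*

*(b) Let $T_\theta(b,\omega)\le16S^4$ and $\|\theta'-\theta\|_\infty\le\eta$. Then $m_{\theta'}(a,b)\ge(1-\xi)m_\theta(a,b)$ for all $a\ne b$. Hence $T_{\theta'}(b,\omega)\le(1-\xi)^{-2}T_\theta(b,\omega)$. In particular, $T^\star_{\theta'}\le(1-\xi)^{-2}T^\star_\theta$.*

*Proof.* For uniform $\omega$ we have $D_\omega\le2d\le2S^2$. The margins of a best action are at least $\varepsilon\ge1/S$. This gives the upper bound in (a).

If $a_e\neq b_e$, then $\omega_{e,a_e}+\omega_{e,b_e}\le1$, so
$$\omega_{e,a_e}^{-1}+\omega_{e,b_e}^{-1}\ge4.\tag{2}$$
Thus $D_\omega(a,b)\ge4$ for $a\ne b$. For means in $[0,1]$, margins are at most $1+\rho\le2S$. This gives the lower bound in (a).

In (b), the inequality $D_\omega(a,b)\ge4$ forces $m_\theta(a,b)\ge1/(2S^2)$. The perturbation changes each margin by at most $2\rho\eta\le\xi/(2S^2)$. The last assertion follows by taking an optimal pair $(b,\omega)$. ∎

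**Lemma 9 (Explicit allocations).** *Bag distributions that agree on the intersections of adjacent bags are the marginals of a distribution on at most $S^2$ joint actions. This distribution can be computed in polynomial time.*

*Proof.* Pick a positive entry at the root. By consistency, it extends downward to a joint action whose entry is positive in every bag. Subtract the smallest of these entries from all of them, and give that mass to the action. The tables remain consistent and nonnegative, and one more entry is zero. There are at most $S^2$ entries. ∎

## B PROOFS OF THE UPPER BOUNDS

### B.1 Proof of Proposition 3

Assume that $T=T_\theta(b,\omega)$ is finite. The function $D_\omega$ is a weighted Hamming distance between the vectors $(\mathbf 1\{a_e=x\})_{e,x}$. Hence
$$D_\omega(a,a^\star)\le D_\omega(a,b)+D_\omega(a^\star,b)\le T\big(m_\theta(a,b)^2+m_\theta(a^\star,b)^2\big).$$
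Both margins on the right are positive and at most $\varepsilon+\Delta(a)=m_\theta(a,a^\star)$. ∎

### B.2 Proof of Theorem 4

Round the means to $\eta\mathbb Z\cap[0,1]$. Suppose that $(b,\omega,\overline T)$ is a $c$-plan for the rounded instance, with $c\le8$. By Lem. 8, $(b,\omega,(1-\xi)^{-2}\overline T)$ is a $c(1-\xi)^{-4}$-plan for the original instance. It therefore suffices to obtain the factors $2+O(\xi)$ and $1+O(\xi)$ for means on this lattice.

**Part 1.** Find a best action $a^\star$ by max-sum. The value $T_\theta(a^\star,\omega)$ depends only on the bag marginals $\mu$ of $\omega$. By Lem. 9, these range over an explicit polytope of size $S^{O(1)}$. Let $G(\mu)$ be the value at $(1-\xi)\mu+\xi\mu^0$, where $\mu^0$ is uniform. The function $G$ is convex, and its values and gradients of its pieces are bounded by $S^{O(1)}$. By Prop. 3, $\min G\le2T^\star_\theta/(1-\xi)$.

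To evaluate $G$, use the gap-augmented recursion of Anonymous (2026, Prop. 4). It runs max-sum on the additive function $D_\omega(\cdot,a^\star)$, with the partial sum of $\theta_e(a^\star_e)-\theta_e(a_e)$ as an extra index. This index takes at most $1+2\rho/\eta$ values. For each total gap, the recursion returns an action with the largest distance. It thus gives the value and a subgradient of $G$ in polynomial time.

The ellipsoid method (Grötschel et al., 1988) then finds a feasible point within $\xi S^{-2}\le\xi T^\star_\theta$ of the minimum. Lem. 9 converts the mixed marginals into an explicit allocation.

**Part 2.** Write $J=K^{w+1}$. Let $\partial C$ be the intersection of bag $C$ with its parent, and let it be empty at the root.

*Step 1: nonnegative local gaps.* Let $f_C$ be the sum of the means hosted at $C$. Define the max-sum messages and their residuals by
$$V_C(z)=\max_{y:\,y_{\partial C}=z}\Big\{f_C(y)+\sum_{C'}V_{C'}(y_{\partial C'})\Big\},\qquad g_C(y)=V_C(y_{\partial C})-f_C(y)-\sum_{C'}V_{C'}(y_{\partial C'}),$$
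where $C'$ ranges over the children of $C$. Each $g_C(y)$ is a nonnegative multiple of $\eta$. The sum $\sum_Cg_C(a_C)$ telescopes to $\Delta(a)$.

*Step 2: finitely many allocations.* Let $(b^\circ,\omega^\circ)$ attain (1). Draw $n_0=\lceil6S\xi^{-3}\log S\rceil$ actions from the mixture of $\omega^\circ$ and the uniform distribution with weights $1-\xi$ and $\xi$. Each factor configuration has probability at least $\xi/S$. By the Chernoff bound, its frequency falls below $1-\xi$ times its probability with probability at most $e^{-\xi^3n_0/(2S)}\le S^{-3}$.

Since $d\le S^2$, some sample avoids all these events. Its empirical distribution $\omega$ has positive factor marginals, and $T_\theta(b^\circ,\omega)\le(1-\xi)^{-2}T^\star_\theta$.

A *label* of $C$ is a pair $(b_C,\mu_C)$. Here $b_C$ is an assignment to $C$, and $\mu_C$ is a distribution with denominator $n_0$ that gives positive mass to every configuration of every hosted factor. There are at most $J(n_0+1)^J$ labels. Labels that agree on all intersections define a pair $(b,\omega)$, by Lem. 9. The label of $C$ determines the contribution $c_C(a_C)\ge0$ of its hosted factors to $D_\omega(a,b)$.

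*Step 3: rounded summaries.* Let $\langle\cdot\rangle$ round each positive coordinate down to an integer power of $1+\xi/h$, leaving zero unchanged. For a consistent labeling of the subtree of $C$, define sets of pairs
$$P_C(z)=\Big\{\Big\langle\big(g_C(y),c_C(y)\big)+\sum_{C'}p_{C'}\Big\rangle:\ y_{\partial C}=z,\ \ p_{C'}\in P_{C'}(y_{\partial C'})\Big\}.$$
Assignments to the child subtrees combine freely once $y$ is fixed. By induction, the root set is $\{(s_a,c_a):a\in\mathcal A\}$, where
$$s_a\le\Delta(a)\le e^\xi s_a,\qquad c_a\le D_\omega(a,b)\le e^\xi c_a.\tag{3}$$
Here we used that all summands are nonnegative and that $(1+\xi/h)^h\le e^\xi$. At every bag, nonzero coordinates lie in $[\eta/e,\,2\rho n_0]$. Hence only $O(h^2\log^2S)$ different pairs can occur.

*Step 4: search.* The *signature* of a labeled subtree consists of its top label, the sets $P_C(\cdot)$, and the exact sum of $g_{C''}(b_{C''})$ over its bags $C''$. There are $\exp(O(Jh^2\log^2S))$ possible signatures.

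The signature at $C$ is determined by its label and the signatures of its children, and so is consistency with the children. We can therefore compute all attainable signatures from the leaves upward, with one witness for each, in time $\exp(O(Jh^2\log^2S))$.

A root signature gives $\Delta(b)$ exactly. If $\Delta(b)<\varepsilon$, put
$$\overline T=e^\xi\max_{(s,c)}\frac{c}{(\varepsilon-\Delta(b)+s)^2},$$
where the maximum is over the root set. By (3), $T_\theta(b,\omega)\le\overline T\le e^{3\xi}T_\theta(b,\omega)$ for every labeling with this signature. By Step 2, the signature with the smallest $\overline T$ gives a $(1+O(\xi))$-plan.

Finally, a JT of width $w$ can be converted in polynomial time into a binary one of width at most $3w+2$ and depth $O(\log S)$ (Bodlaender and Hagerup, 1998). This changes $S$ polynomially and gives the second time bound. ∎

## C PROOFS OF THE LOWER BOUND

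We assume that $n$ is sufficiently large.

### C.1 A deterministic decoder with small memory

**Lemma 10 (Tree decoder).** *There are a field $\mathbb F$ of order $q=2^\nu\le\log^{O(1)}n$, a set of positions $P=\mathbb F^L$ with $n\le|P|\le n^{O(1)}$, and maps $E:\{0,1\}^n\to\mathbb F^P$ and $\mathrm{Dec}:\mathbb F^P\to\{0,1\}^n$ with the following properties.*

*(a) If $y$ agrees with $E(x)$ on at least $3/4$ of the positions, then $\mathrm{Dec}(y)=x$.*

*(b) Each bit $\mathrm{Dec}(y)_v$ is computed by passing messages up the $q$-ary tree with leaves $P$. Given read-only access to $v$, a node computes its message in two passes over its children's messages. Messages and working memory have $o(\log n)$ bits, and each memory update takes time $n^{O(1)}$.*

*Proof.* **Parameters.** Put
$$k=\lceil\sqrt{\log_2n}\rceil,\qquad L=\lceil\log_kn\rceil,\qquad s=41k.$$
Let $R=2^\iota-1$ be the smallest number of this form that exceeds $2L$. Let $q$ be the smallest power of two with $q\ge sR$. Since $L=o(k^2)$, we have $q=O(kL)\le k^3$. Hence $n\le q^L\le(kn)^3$.

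**Code.** Fix $H\subset\mathbb F$ with $|H|=k$, and identify $[n]$ with a subset of $H^L$. Let $f$ be the polynomial of degree less than $k$ in each variable that equals $x_v$ at each $v\in[n]$ and vanishes on the rest of $H^L$. The codeword $E(x)$ is the table of $f$. This is the standard low-degree extension.

**Messages.** Fix $v=(v_1,\dots,v_L)$. The nodes at depth $j$ are the tuples $u\in\mathbb F^j$. A message is a guess $\alpha\in\mathbb F$ together with a confidence $\kappa\in\{0,\dots,R\}$. A leaf $u$ sends $(y_u,R)$.

Consider a node at depth $j<L$ that receives $(\alpha_t,\kappa_t)_{t\in\mathbb F}$. In the rest of the proof, $g$ denotes a univariate polynomial of degree less than $k$. Say that $g$ *matches* child $t$ if $g(t)=\alpha_t$. Let $\chi_t(g)$ be $1$ in that case and $-1$ otherwise, and put
$$\Sigma(g)=\sum_t\kappa_t\chi_t(g).$$

*First pass.* For each $i\in\{0,\dots,\iota-1\}$ in parallel, consider the children whose confidence has binary digit $i$ equal to one. Cut them into consecutive blocks of size $s$, and discard an incomplete last block. For each block, list the polynomials that match at least $s/4$ of its children. There are at most four: five would together match at least $5s/4-10(k-1)>s$ children.

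Feed the listed polynomials to a Misra–Gries summary with 12 counters, using one summary for each $i$. Such a summary is deterministic, stores at most 12 items, and retains every item that makes up more than $1/13$ of its stream (Misra and Gries, 1982). The retained polynomials are the *candidates*.

*Second pass.* Compute $\Sigma(g)$ for every candidate. If some candidate has $\Sigma(g)\ge0$, take the first such $g$ and send
$$\big(g(v_{j+1}),\ \lfloor\Sigma(g)/q\rfloor\big).$$
Otherwise send $(0,0)$.

Set $\mathrm{Dec}(y)_v=1$ if the root's guess is $1$, and $\mathrm{Dec}(y)_v=0$ otherwise. The memory is $O(\iota k\log q)=O(\sqrt{\log n}\,(\log\log n)^2)$ bits. Each update can enumerate all $q^k=n^{o(1)}$ polynomials. This proves (b).

**Every $g$ with $\Sigma(g)>sR$ is a candidate.** Let $\Sigma_i(g)$ be the sum of $\chi_t(g)$ over the children with digit $i$ equal to one. Then $\Sigma(g)=\sum_i2^i\Sigma_i(g)$ and $\sum_i2^i=R$, so $\Sigma_i(g)>s$ for some $i$.

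For this $i$, fewer than $s$ children are discarded. Hence there is a complete block, and $g$ matches more than half of the children in complete blocks. If $g$ is listed for a fraction $\phi$ of these blocks, then $\phi+(1-\phi)/4>1/2$, so $\phi>1/3$. Each block lists at most four polynomials. Thus $g$ makes up more than $1/12$ of the stream and is retained.

**Correctness.** The *target* of a node $u\in\mathbb F^j$ is $f(u,v_{j+1},\dots,v_L)$. Its *score* is $\kappa$ if its guess equals the target, and $-\kappa$ otherwise. The targets of its children are the values of
$$g^*(t)=f(u,t,v_{j+2},\dots,v_L).$$
Their average score is $\Sigma(g^*)/q$, and the node's own target is $g^*(v_{j+1})$. We claim that its score is at least $\Sigma(g^*)/q-1$.

- If no candidate is selected, then $\Sigma(g^*)\le sR\le q$, and the score is $0$.
- If $g^*$ is selected, the score is $\lfloor\Sigma(g^*)/q\rfloor$.
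- If $g\ne g^*$ is selected, then $g$ and $g^*$ agree at fewer than $k$ points. Hence $\Sigma(g)+\Sigma(g^*)\le2kR\le q$. The score is at least $-\Sigma(g)/q\ge\Sigma(g^*)/q-1$.

Under the assumption of (a), the average leaf score is at least $R/2$. The root score is therefore at least $R/2-L>0$, and the root's guess is $f(v)=x_v$. ∎

### C.2 A set of words whose radius encodes satisfiability

Fix a constant $r\geq1$ with $(3/4)^r\le\xi$. A *configuration* consists of a mode $\sigma\in\{0,1\}$ and one word $y^\pi\in\mathbb F^P$ for every sequence $\pi$ of fewer than $r$ positions. It is *legal* if $\sigma=0$, or if $\sigma=1$ and every assignment $\mathrm{Dec}(y^\pi)$ falsifies $\varphi$.

The *trace* of $\pi=(p_1,\dots,p_j)$ is
$$\mathrm{tr}(\pi)=\big(y^{\varnothing}_{p_1},\ y^{(p_1)}_{p_2},\ \dots,\ y^{(p_1,\dots,p_{j-1})}_{p_j}\big)\in\mathbb F^j\cong\mathbb F_2^{\nu j}.$$
The *output* of the configuration is the binary word indexed by $Y=P^r\times\mathbb F_2^{\nu r}$ with entries
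$$o_{\pi,c}=\sigma+c\cdot\mathrm{tr}(\pi)\pmod2.\tag{4}$$
Let $\mathcal L\subseteq\{0,1\}^Y$ be the set of outputs of legal configurations.

**Lemma 11 (Radius gap).** *If $\varphi$ is unsatisfiable, then $\mathcal L$ is closed under bitwise complement. If $\varphi$ is satisfiable, then some word of $\mathcal L$ is within Hamming distance $(1+\xi)|Y|/2$ of every word of $\mathcal L$.*

*Proof.* If $\varphi$ is unsatisfiable, every configuration is legal. Changing the mode complements the output.

Now let $x$ satisfy $\varphi$. Take as center the configuration with mode $0$ and all words equal to $E(x)$. For another legal configuration, let $A$ be the fraction of $\pi\in P^r$ at which its trace equals that of the center.

Distinct traces give different bits in (4) for exactly half of the vectors $c$. Equal traces give different bits for no $c$ if $\sigma=0$, and for all $c$ if $\sigma=1$. The relative distance is therefore $(1-A)/2$ in mode $0$ and $(1+A)/2$ in mode $1$.

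In mode $1$, no word decodes to $x$. By Lem. 10(a), every word agrees with $E(x)$ on less than $3/4$ of the positions. Draw $p_1,\dots,p_r$ uniformly, one at a time. The word read at step $j$ is determined before $p_j$ is drawn. Hence $A\le(3/4)^r\le\xi$. ∎

### C.3 Checking legality on a tree

A *register* is a variable with a finite domain. A *constraint tree* is a binary JT over registers, with a list of permitted assignments for each bag. A *solution* is an assignment to all registers that is permitted in every bag.

**Lemma 12 (Constraint tree).** *In time $n^{O(1)}$ one can construct a constraint tree of depth $\log^{O(1)}n$, with binary output registers indexed by $Y$, whose solutions have exactly the outputs $\mathcal L$. Every bag has at most six registers and at most $Q=n^{1+o(1)}$ assignments.*

*Proof.* For each sequence $\pi$ of length at most $r$, a register $\mathsf X_\pi$ holds $(\sigma,\mathrm{tr}(\pi))$. For each $\pi$ of length less than $r$, we build a group of bags. Every bag of this group contains $\mathsf X_\pi$ and a register $\mathsf I_\pi$ that names a clause. The group runs the decoder on $y^\pi$ for the three variables of that clause. It has its own copies of the registers $\mathsf M$ and $\mathsf W$ described next.

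*Internal decoder nodes.* For each decoder node $u$, a register $\mathsf M_u$ holds its three messages. Let $u$ be internal, with children $u_1,\dots,u_q$. For $0\le i\le q$, a register $\mathsf W_{u,i}$ holds three items for each of the three runs:

- the memory after $i$ steps of the first pass;
- the memory after $i$ steps of the second pass;
- a guess of the memory at the end of the first pass.

Node $u$ is represented by the path of bags
$$\{\mathsf I_\pi,\ \mathsf X_\pi,\ \mathsf M_u,\ \mathsf W_{u,i-1},\ \mathsf W_{u,i},\ \mathsf M_{u_i}\},\qquad i=1,\dots,q.$$
Bag $i$ checks step $i$ of both passes, and checks that the guess is unchanged. The first bag also checks that the first pass starts from the initial memory and that the second starts from the guess. The last bag checks that the first pass ends at the guess and that $\mathsf M_u$ is the result of the second pass. These checks force $\mathsf M_u$ to be computed correctly. The first bag of $u_i$ is attached below bag $i$.

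*Decoder leaves.* A leaf $p$ is represented by the bag $\{\mathsf I_\pi,\mathsf X_\pi,\mathsf M_p,\mathsf X_{\pi p}\}$. It checks that $\mathsf X_{\pi p}$ extends $\mathsf X_\pi$ by one letter, which defines $y^\pi_p$. It also checks that all three messages equal $(y^\pi_p,R)$. The group of $\pi p$ is attached below this bag.

*Legality and outputs.* The top bag of each group described so far checks that, if $\sigma=1$, the three decoded bits falsify clause $\mathsf I_\pi$. For $\pi$ of length $r$, the group is instead a path of $q^r$ bags $\{\mathsf X_\pi,o_{\pi,c}\}$ that check (4).

Every solution describes a legal configuration. Conversely, every legal configuration extends to a solution, by choosing a falsified clause for each word in mode $1$ and any clause in mode $0$.

Each register occupies a connected set of bags, and each bag has at most two children. A bag contains at most one clause register, which has at most $n$ values. All other registers have $o(\log n)$ bits. There are $n^{O(1)}$ bags, and the depth is at most $r(Lq+1)+q^r$. The permitted lists are computed by enumeration. ∎

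### C.4 Proof of Proposition 6

**Step 1: a core instance.** We build a simple input with *output agents* indexed by $Y$, whose optimal actions have exactly the outputs $\mathcal L$.

*Regime (T).* Take $K=Q$ and one agent for each bag. Map its actions onto the permitted assignments of that bag. For adjacent bags, add a factor with mean $1$ if their assignments agree on shared registers, and $0$ otherwise. Attach each output agent to the bag containing its register. This factor has mean $1$ if the agent's action equals the register's value, and $0$ otherwise.

The interaction graph is a tree. Its optimal actions are those at which all factors have mean $1$, and they describe exactly the solutions.

*Regime (F).* Encode each register in base $K$, with one agent for each digit. An output register becomes a single output agent. Each bag now has at most $\log_KQ+6$ agents.

For each bag and each action tuple on it that does not encode a permitted assignment, add the following penalty. Let $\ell_1,\dots,\ell_j$ indicate whether the agents of the bag play the entries of that tuple. Put $z_1=\ell_1$. For $2\le i\le j$, add a new agent, and let $z_i$ indicate that it plays action $1$. The penalty is
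$$z_j+\sum_{i=2}^j\big[z_{i-1}\ell_i-2z_iz_{i-1}+z_i(3-2\ell_i)\big].$$
Each bracket is the standard quadratic penalty for a conjunction. It is nonnegative, and it vanishes exactly when $z_i=z_{i-1}\ell_i$. The total can therefore be made zero exactly when the forbidden tuple is not played.

Each of the displayed terms involves at most two agents and takes integer values in an interval of length at most three. Make it a factor, with mean equal to a suitable constant minus one third of the term. The means then lie in $\{0,\frac13,\frac23,1\}$, and the optimal actions describe exactly the solutions.

The new agents of one penalty fit on a path of bags, each adding at most two agents to the original bag. Attach these paths through a balanced binary tree of copies of that bag. Then $w\le\log_KQ+7$, and the depth remains polylogarithmic.

**Step 2: followers.** Let $d_0$ be the number of table entries in the core, and put $M=\lceil(d_0+K^2)/\xi^2\rceil$. Give each output agent $M$ new *followers*. Join each follower to its output agent by a factor with mean $1$ on $(0,0)$ and $(1,1)$, and mean $0$ elsewhere. Put
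$$\Gamma=M|Y|,\qquad T_0=2\Gamma/\varepsilon^2.$$
There are $\Gamma$ follower factors. Attach their bags through balanced binary trees. The bounds on $S$, $K^w$ and $h$ now follow from Lem. 12.

An action is optimal exactly when its core part is optimal and every follower copies its output agent. Every other action has gap at least $1/3=2\varepsilon$.

**Step 3: unsatisfiable formulas.** Any $b$ with $\Delta(b)\le\varepsilon$ is optimal. By Lem. 11, some optimal action $\bar b$ has the complementary output. It differs from $b$ on all $\Gamma$ follower factors. By (2), for every $\omega$,
$$T_\theta(b,\omega)\ge4\Gamma/\varepsilon^2=2T_0.$$

**Step 4: satisfiable formulas.** Let $b$ be an optimal action whose output is the center from Lem. 11. Let $\omega$ play the all-zero action and the all-one action with probability $(1-\xi)/2$ each, and a uniform action with probability $\xi$.

Fix a competitor $a$. Let $j$ be the number of follower factors with mean $0$ under $a$. Let $\Gamma'$ be the number of the other follower factors on which $a$ and $b$ differ. Then
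$$D_\omega(a,b)\le\frac{2d_0}{\xi}+\frac{2jK^2}{\xi}+\frac{4\Gamma'}{1-\xi}.$$
Write $m=m_\theta(a,b)=\varepsilon+\Delta(a)$. There are two cases.

- If $a$ is optimal, then $j=0$, $m=\varepsilon$ and $\Gamma'\le(1+\xi)\Gamma/2$.
- Otherwise $m\ge3\varepsilon$ and $m\ge j$. Hence $\Gamma'/m^2\le\Gamma/(9\varepsilon^2)$ and $j/m^2\le1$.

In both cases,
$$\varepsilon^2\,\frac{D_\omega(a,b)}{m^2}\le\frac{2(d_0+K^2)}{\xi}+2\Gamma\,\frac{1+\xi}{1-\xi}\le2\xi\Gamma+2\Gamma(1+3\xi).$$
Thus $T^\star_\theta\le(1+4\xi)T_0$. ∎

### C.5 Proof of Theorem 5

Choose $\xi$ with $(2-\gamma)(1+4\xi)<2$. By Prop. 6, a number in $[T^\star_\theta,(2-\gamma)T^\star_\theta]$ is less than $2T_0$ exactly when $\varphi$ is satisfiable. Since $S\le n^{O(1)}$, this proves NP-hardness. An algorithm with the stated running time would decide satisfiability in time $\exp(n^{1-\zeta+o(1)})$, contradicting ETH. ∎

## D PROOFS FOR LEARNING

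### D.1 Proof of Theorem 7, parts 1 and 2

We turn a $c$-planner with $c\le3$ into a learner with ratio $c+O(\xi)$ that calls the planner once. Fix a *cover*: a set of at most $d$ actions that together contain every factor configuration. Put $\beta=\sqrt d+\sqrt{2\log(2/\delta)}$. The integer $n_1$ is chosen below.

1. **Estimate.** Play each action of the cover $n_1$ times. Round the empirical means to $(\eta/4)\mathbb Z\cap[0,1]$, obtaining $\vartheta$. Compute a $c$-plan $(b,\omega,\overline T)$ for $\vartheta$.
2. **Verify.** Put $t=(1-\xi)^{-2}\overline T\beta^2$. Play each action $a$ in the support of $\omega$ exactly $\lceil t\omega_a\rceil$ times, and each action of the cover $n_1$ more times. Let $\hat\theta$ be the empirical means of this stage alone. Return $b$ if $\|\hat\theta-\vartheta\|_\infty\le\eta$.
3. **Fall back.** Otherwise play each action of the cover $n_2=\lceil8\rho\beta^2/\varepsilon^2\rceil$ times. Return a best action for the empirical means of this stage.

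**Correctness.** Given the first stage, the counts $n_{e,x}$ of the second stage are fixed. Hence $\sum_{e,x}n_{e,x}(\hat\theta_e(x)-\theta_e(x))^2$ is chi-squared with $d$ degrees of freedom. By Gaussian concentration, it is at most $\beta^2$ with probability at least $1-\delta/2$. On this event, Cauchy–Schwarz gives, for all $a\ne b$,
$$|m_{\hat\theta}(a,b)-m_\theta(a,b)|\le\beta\sqrt{D_\omega(a,b)/t}\le(1-\xi)\,m_\vartheta(a,b).$$
If the test passes, Lem. 8(b) gives $m_{\hat\theta}(a,b)\ge(1-\xi)m_\vartheta(a,b)$. Thus all true margins are nonnegative, and $\Delta(b)\le\varepsilon$.

The same argument applies to the third stage. With probability at least $1-\delta/2$, all reward differences are estimated within $\beta\sqrt{2\rho/n_2}\le\varepsilon/2$. The learner is therefore $(\varepsilon,\delta)$-PAC for every real $\theta$.

**Sample complexity.** Let $\theta\in[0,1]^d$. Choose $n_1=S^{O(1)}$ so that, with probability at least $1-\xi S^{-7}$, all empirical means in the first two stages are within $\eta/4$ of $\theta$.

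On this event, $\|\vartheta-\theta\|_\infty\le\eta/2$ and $\|\hat\theta-\vartheta\|_\infty\le3\eta/4$. The test passes, and Lem. 8 gives $\overline T\le c(1-\xi)^{-2}T^\star_\theta$.

On every outcome, $\tau\le O(S^5\beta^2)+S^{O(1)}$. Since $T^\star_\theta\ge S^{-2}$, it follows that
$$\mathbb E_\theta[\tau]\le(c+O(\xi))\,T^\star_\theta\beta^2+S^{O(1)}.$$
Finally, $\beta^2\le2(1+\xi)\log(1/\delta)+O(d/\xi)$ and $T^\star_\theta\le2S^4$.

The test and the fallback both have inverse-polynomial slack, so $O(\log S)$ fractional digits of each reward suffice. Applying this construction to the planners of Thm. 4, with $\gamma/2$ in place of $\gamma$ and small $\xi$, proves parts 1 and 2. ∎

### D.2 Proof of Theorem 7, part 3

Use the input of Prop. 6, and put
$$\ell=\log(1/\delta),\qquad t=\big\lfloor4T_0\ell/(1+\xi)^4\big\rfloor.$$

**Lemma 13 (No early stopping).** *If $\varphi$ is unsatisfiable, every $(\varepsilon,\delta)$-PAC learner satisfies*
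$$\mathbb P_\theta(\tau\le t)\le\delta+K^Ne^{-\xi^2\ell/4}.$$

*Proof.* Fix an optimal action $b$, and let $\bar b$ be an optimal action with the complementary output. Put $u=(1+\xi)\varepsilon/(2\Gamma)$. Define $\lambda$ by raising $\theta_e(\bar b_e)$ by $u$ and lowering $\theta_e(b_e)$ by $u$ on every follower factor. Then $\lambda(\bar b)-\lambda(b)=(1+\xi)\varepsilon$. The event $\mathcal E=\{\tau\le t,\ \hat a=b\}$ therefore has $\mathbb P_\lambda(\mathcal E)\le\delta$.

In any round, the mean vectors under $\theta$ and $\lambda$ have squared distance at most $\Gamma u^2=2I$, where
$$I=\frac{(1+\xi)^2}{4T_0}.$$
Let the learner play a fixed action after stopping. Let $\Lambda$ be the likelihood ratio of $\theta$ to $\lambda$ over $t$ rounds. Conditioning on one round at a time gives $\mathbb E_\lambda[\Lambda^{1+\xi}]\le e^{\xi(1+\xi)It}$. By Hölder's inequality and $It\le\ell/(1+\xi)^2$,
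$$\mathbb P_\theta(\mathcal E)=\mathbb E_\lambda[\Lambda\mathbf 1_{\mathcal E}]\le e^{\xi It}\,\delta^{\xi/(1+\xi)}\le e^{-\xi^2\ell/(1+\xi)^2}\le e^{-\xi^2\ell/4}.$$
Sum over the optimal actions $b$. All other answers are wrong under $\theta$, and together they have probability at most $\delta$. ∎

Suppose that a learner has ratio $2-\gamma$ and overhead $F$. Choose $\delta$ to be a power of $1/2$ with $\ell=\Theta(F+N\log K)$. Take the implicit constant large enough that $\ell\ge F/\xi$ and the bound in Lem. 13 is at most $\gamma/16$.

If $\varphi$ is satisfiable, Markov's inequality gives, for sufficiently small $\xi$,
$$\mathbb P_\theta(\tau>t)\le\frac{\mathbb E_\theta[\tau]}{t+1}\le(1+\xi)^4\big[(1-\gamma/2)(1+4\xi)+\xi\big]\le1-\gamma/4.$$

Simulate the learner for at most $t$ rounds, and for at most $16/\gamma$ times its bound on the expected running time. Accept if it stops. The acceptance probability is at least $3\gamma/16$ for satisfiable formulas and at most $\gamma/16$ for unsatisfiable ones.

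The means are known to the simulator. It can generate the Gaussian digits that the learner reads in polynomial time, with negligible total variation error. A constant number of repetitions therefore decides satisfiability with bounded error, in time $(F+n)^{O(1)}$.

For $F=S^{O(1)}$, this gives $\mathrm{NP}\subseteq\mathrm{BPP}$. For $F=\exp(K^{(1-\zeta)w}\log^CS)$, the time is $\exp(n^{1-\zeta+o(1)})$, contradicting randomized ETH. ∎

### D.3 Instances with a unique best action

In the input of Prop. 6, find an optimal action $a^\circ$ by max-sum, and put
$$\theta'_e(x)=(1-\eta)\theta_e(x)+\eta\,\mathbf 1\{x=a^\circ_e\}.$$
The action $a^\circ$ is the unique best action of $\theta'$, and the means lie in $(\eta/3)\mathbb Z\cap[0,1]$. By Lem. 8, the characteristic time changes by a factor of at most $(1-\xi)^{-2}$ in either direction.

Reward differences change by at most $2\rho\eta<\xi\varepsilon$. Hence actions that were not optimal under $\theta$ remain wrong answers under $\theta'$. In Lem. 13, the answer $b$ also remains wrong under the alternative built from $\theta'$. The proofs in App. C.5 and D.2 therefore apply to $\theta'$, after decreasing $\xi$. ∎
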